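# Timely Sequential Detection by Every Learner of a Network with Polylogarithmic Packets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $K$ learners that face $N$ events and communicate over error-free two-way links. Each event has a known starting slot and a label common to all learners. The topology is arbitrary and may change between events. Each learner has a reference detector, which reads sums of scores over a growing cluster of surrounding learners and stops, within $D$ slots, at a time of its own choosing. Running all these detectors can require one link to carry $\Omega(K)$ bits. We ask two questions: (1) Can every learner match its own detector when packets are short? (2) How much delay must be paid for this? We propose a scheme in which few detectors are run near any link, the other learners adopt their decisions, and label feedback determines whose detectors are run. Packets have $O(\log^5(KND))$ bits. On every event sequence, even an adversarial one, each learner has at most the expected loss of its own detector and at most 100 times its expected delay, up to terms that vanish per event as $N$ grows. For conditionally independent observations with known laws, the same guarantee holds against any scheme with unlimited packets that decides within $D$ slots. We also show that the delay factor for general reference detectors cannot be smaller than 3.**

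***Index Terms*—Sequential detection, networked learners, clustering, online learning, bandwidth constraints, weighted majority.**

## I. Introduction

A learner in a network can improve a decision by waiting, because each additional slot brings evidence from learners one hop farther away. Canzian and van der Schaar [1] turned this trade-off into a learning problem, in which each learner chooses a cluster around itself and a weighted majority rule on that cluster. Their scheme forwards every local prediction to every learner, so packets grow with the network. They left open its scalability, time-varying topologies, and imperfect feedback.

Consider for example the substations of a power grid, which must classify a disturbance. One substation may find the evidence of its neighbors conclusive, while another has to wait for distant measurements. The next disturbance may reverse their roles. Each substation would therefore like to enlarge its cluster until it is confident, using its own weights and its own stopping rule.

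A single rule of this kind is cheap to run, since weighted sums can be accumulated along a tree. The difficulty is that all learners want to run theirs at once. If $m$ learners on one side of a link need $m$ different bits from the other side, no coding can serve them all quickly. Moreover, the learners that will need large clusters are not known until the event is under way.

The main aim of this paper is to show that every learner can nevertheless obtain the *performance* of its own detector. All detectors estimate the same label, so a learner may adopt the decision of a nearby *proxy*. The proxy may be less accurate or slower than the learner's own detector, and we must prevent this from harming any learner in the long run.

Our scheme, Weighted Proxy Detection (WPD), has two parts. During an event, a local procedure selects proxies for any given weights on the learners. It keeps the load of each link polylogarithmic, preserves the weighted average loss up to a negligible term, and increases the weighted average delay by a constant factor. Between events, learners that were badly served raise their weights. This converts the guarantee on averages into a guarantee for each learner.

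The resulting delay factor is independent of the size and shape of the network. No statistical assumption is needed, the topology may change between events, and most feedback may be missing at random. Unlike [1], we assume that the starting slot of each event is known, as in sequential testing [2]. We also treat decisions as irrevocable and links as error-free.

Section II reviews related work. Section III describes the setting, Section IV presents WPD, and Section V states the guarantees and the lower bound. Section VI concludes. The proofs are in the appendices.

## II. Related Works

*Decentralized sequential detection* with a fusion center [3], [4] concerns one decision maker. Consensus-based tests [5], [6] let all nodes decide. They assume a statistical model, and their optimality results concern a fixed network as the error probabilities vanish. In that limit they can have better constants than ours. Our factor is uniform over networks, including when the best decision is taken long before information crosses the network. The limits that propagation delay imposes on all decentralized algorithms are studied in [7]. We compare short packets with the best performance that propagation delay allows.

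Works on *cooperative online learning* [8], [9] study how communication accelerates learning. In *networked information aggregation* [10], agents with different features pass predictions along an acyclic graph. Differently from these works, we give each learner its own benchmark, whose inputs must cross shared links before the decision is made.

In *distributed computing*, sparse covers [11] place each ball of radius $d$ in a cluster of radius $O(kd)$, with overlap $O(kK^{1/k})$. At polylogarithmic overlap, this construction loses a factor of order $\log K/\log\log K$ in radius. General methods for running many algorithms together [12] pay for their total congestion, which here can be of order $K$. We avoid both losses by serving only most of the weight in each round. This step was suggested by the constant node-averaged complexity of ruling sets [13].

Several ingredients are standard. Sampling centers at geometric rates is related to [14], and our merging rule is that of pivotal sampling [15]. The passage from averages to individuals follows Blackwell's approachability [16], and weight-preserving reassignments also appear in [17]. We use the multiplicative update of [18] with the subsampling of label-efficient prediction [19]. The contribution is the proxy procedure for data-dependent stopping times and the resulting simultaneous guarantee on accuracy and delay. To our knowledge, no earlier scheme gives such a guarantee with a network-independent factor and polylogarithmic packets.

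## III. The Considered Detection Setting

There are $K$ learners with identifiers $1,\dots,K$, and $N$ events. The slots of each event are counted from its start.

Before event $n$, an adversary fixes an undirected network, a label $y^n$, and observations $x_j(0),x_j(1),\dots$ for each learner $j$. Observation $x_j(s)$ is available at the end of slot $s$. The adversary may know the entire past, but it does not see the coins tossed for event $n$. We omit $n$ when discussing one event.

In each slot, a learner sends one packet over each of its links. Let $d_{ij}$ be the distance between $i$ and $j$, and let $\mathcal K_{i,d}=\{j:d_{ij}\le d\}$ be the *cluster* of $i$ of level $d$. The learners know $K$, $N$, a horizon $D$, and a bound $\Delta\le K$ on all the sizes $|\mathcal K_{i,D}|$. They need no other knowledge of the topology. We set

$$L\triangleq\lceil 20\log_2(2KND)\rceil,\qquad \overline T\triangleq 40LD.$$

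A *word* has $O(L)$ bits, and labels and decisions fit in a word. All learners use the same loss $\ell(\hat y,y)\in[0,1]$, for instance the indicator of a wrong decision.

The *reference detector* of learner $i$ reads the sums

$$S_i(t)\triangleq\sum_{j\in\mathcal K_{i,t}}z_{ij}(t),\qquad t=1,\dots,D. \tag{1}$$

The *score* $z_{ij}(t)$ is an integer of magnitude at most $2^L$. Learner $j$ can compute it from $i$, $t$, $d_{ij}$, its memory at the start of the event, and $x_j(0),\dots,x_j(t-d_{ij})$. Thus $S_i(t)$ uses only observations that could reach $i$ by slot $t$.

After reading $S_i(1),\dots,S_i(t)$, the detector either continues or stops with a decision, according to an arbitrary rule. We denote its stopping time by $\tau_i\in\{1,\dots,D\}$ and its decision by $\tilde y_i$. The detector may use coins tossed at the start of the event, and it may change from one event to the next.

An event has three phases.

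1. **Detection:** each learner $i$ outputs a decision $\hat y_i$ in some slot $T_i\le\overline T$.
2. **Feedback:** each learner independently obtains the label with a known probability $\rho$.
3. **Update:** the learners may communicate for $5D$ further slots on the same network.

If labels are available more often, the learners can discard them at random, so a small $\rho$ can also be a design choice.

**Example: cluster weighted majority.** Suppose that learner $j$ holds a local prediction $s_j\in\{-1,+1\}$, and let $z_{ij}(t)=w_{ij,t}s_j$, with a bias added to $z_{ii}(t)$. Stopping at a chosen level $d$ and taking the sign of $S_i(d)$ gives the aggregation rule of [1]. Stopping when $|S_i(t)|$ first exceeds a threshold gives a cluster that adapts to the event. With rounded log-likelihood ratios as scores, this is a truncated sequential probability ratio test.

## IV. The Proposed Detection Scheme

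### A. Performance metric

We compare each learner with its reference detector through

$$u_i^n\triangleq\ell(\hat y_i^n,y^n)-\ell(\tilde y_i^n,y^n),\qquad v_i^n\triangleq\frac{T_i^n-100\,\tau_i^n}{\overline T}. \tag{2}$$

Both quantities lie in $[-1,1]$. We want a sublinear upper bound on each of their cumulative sums, for every learner. Since accuracy and delay are controlled separately, the learners need not agree on a trade-off between them.

### B. Proxy selection rule

The rule takes a set of *participants* with positive integer weights $\lambda_i$, whose sum is at most $2^L$. All learners act as relays. Initially, each participant $i$ holds a *token* of weight $\lambda_i$ at scale 0.

The scales are $k=0,\dots,\lceil\log_2D\rceil$, and they run concurrently. Scale $k$ has radius $r=2^k$ and consists of $2L$ consecutive *rounds* of $9r$ slots, beginning at the start of the event. The *holders* in a round are the learners that have a token at that scale when the round begins. Let $\mu_j$ be the weight of the token of holder $j$, and put

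$$A\triangleq10L(L+1).$$

A round has four steps.

1. **Grouping ($2r$ slots).** For each *rank* $h=0,\dots,L$, each holder $j$ independently becomes a *hub* of rank $h$ with probability $\min\{1,L\mu_j/2^h\}$. For each rank, the hubs grow a breadth-first forest to depth $2r$. A learner joins the first tree of that rank to reach it, with ties broken by identifiers. Each holder enrolls in the tree of the highest rank that reached it. Such a tree exists because all holders are hubs of rank 0. The holders enrolled in one tree form a *group*.

2. **Drawing ($2r$ slots).** Starting from the deepest learners, each learner reports to its parent the total weight of the group members in its subtree, together with one candidate. It draws this candidate from those of its children and itself, if it is a member, in proportion to the corresponding weights. The hub thus learns the group weight $W$ and a *leader*, which is member $j$ with probability $\mu_j/W$.

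3. **Merging ($2r$ slots).** A hub of rank $h$ *accepts* its group if
$$W\ge 2^h/A, \tag{3}$$
and it announces the outcome on its tree. In an accepted group, the leader's token absorbs the other tokens and takes weight $W$. In a rejected group, all tokens remain unchanged for the next round.

4. **Probing ($3r$ slots).** Each leader $i$ of an accepted group grows its own breadth-first tree for $r$ slots. In the remaining $2r$ slots it collects $S_i(t)$ for all $t\le\min\{r,D\}$: a learner at depth $d\le t$ sends its subtotal for $t$ in the $(r-d+t)$-th of these slots. If $\tau_i\le r$, the token *finishes* and $i$ obtains the decision $\tilde y_i$. Otherwise, the token is promoted to scale $k+1$.

A learner that obtains a decision outputs it. It also sends the decision to the members of every accepted group that it has led, using that group's tree. This takes at most $4r$ slots for a group formed at radius $r$. The recipients do the same.

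Tokens that remain at a scale after its last round are *dropped*. A learner that has no decision by slot $\overline T$ outputs a default value.

The threshold (3) serves two purposes. Hubs of high rank are rare, so rejected groups contain little weight in total. Where much weight is concentrated, ranks are high and accepted groups are heavy, so few probes start there.

### C. Weight update rule

Learner $i$ maintains an accuracy weight $p_i$ and a delay weight $q_i$, both initially 1. Its *class* is

$$c_i\triangleq\lfloor\log_{4/3}(q_i/p_i)\rfloor.$$

Each class runs its own copy of the proxy selection rule, with $\lambda_i=p_i$. Learners therefore share decisions only with learners that currently balance accuracy and delay in a similar way.

A learner that obtains the label performs an *audit*. It evaluates its reference detector by a probe of radius $D$, computes (2), and sets

$$p_i\leftarrow\min\{P,\lceil p_i(1+\eta u_i)\rceil\},\qquad q_i\leftarrow\min\{P,\lceil q_i(1+\eta v_i)\rceil\}. \tag{4}$$

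Here $P\triangleq\lfloor2^L/K\rfloor$ and $\eta\triangleq\min\{1/2,\sqrt{L/(\rho N)}\}$. The weights remain integers in $[1,P]$, so there are at most $6L$ classes.

> **Algorithm: Weighted Proxy Detection (WPD)**
>
> Initialize $p_i=q_i=1$. For each event, each learner $i$:
> 1. Computes $c_i$ and enters that class with a token of weight $p_i$.
> 2. Runs the proxy selection rule and relays for all classes.
> 3. Outputs the decision it obtains, or the default in slot $\overline T$.
> 4. If it obtains the label, audits its detector and applies (4).

A packet exceeding the size stated in Theorem 1 is discarded. We will show that this is unlikely ever to happen.

## V. Performance Guarantees for WPD

### A. Guarantees for one event

The first two lemmas concern one copy of the proxy selection rule, with no packets discarded. They hold for every network, observations, label, weights and detector coins.

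**Lemma 1.** *With sums taken over the participants,*

$$\sum_i\lambda_i\,\mathbb E\,\ell(\hat y_i,y)\le\sum_i\lambda_i\,\ell(\tilde y_i,y)+4^{-L}\sum_i\lambda_i, \tag{5}$$

$$\sum_i\lambda_i\,\mathbb E\,T_i\le75\sum_i\lambda_i\tau_i. \tag{6}$$

*Proof:* See Appendix A. ∎

**Lemma 2.** *With probability at least $1-4KL^2e^{-L}$, all packets have $O(L^4)$ bits.*

*Proof:* See Appendix B. ∎

### B. Accuracy and delay bounds for every learner

Lemma 1 allows a learner of small weight to be served badly. Theorem 1 shows that, under the update (4), this cannot persist.

**Theorem 1.** *In the setting of Section III, WPD uses packets of $O(L^5)$ bits in the detection phase and $O(L(L+\rho\Delta))$ bits in the update phase. Let $R\triangleq4\sqrt{LN/\rho}$. For every adversary, every learner $i$, and every fixed interval $I$ of events,*

$$\mathbb E\sum_{n\in I}\ell(\hat y_i^n,y^n)\le\mathbb E\sum_{n\in I}\ell(\tilde y_i^n,y^n)+R, \tag{7}$$

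$$\mathbb E\sum_{n\in I}T_i^n\le100\,\mathbb E\sum_{n\in I}\tau_i^n+\overline TR. \tag{8}$$

*Proof:* See Appendix C. ∎

*Remark 1.* With $\rho=1/\Delta$, all packets have $O(L^5)$ bits, including those used for learning, and $R=4\sqrt{L\Delta N}$. If labels are always available and only the detection phase is bandwidth-limited, then $\rho=1$ gives $R=4\sqrt{LN}$. In both cases, $R/N$ and $\overline TR/N$ vanish as $N\to\infty$ with $K$ and $D$ fixed.

*Remark 2.* The leading term of (8) involves the learner's own stopping times. A learner whose detector stops after a few slots on average keeps a constant long-run average delay, however slow the other detectors are.

### C. Two applications

For conditionally independent observations, detectors of the form (1) can reproduce any scheme up to a small rounding error. WPD is then within a constant delay factor of unlimited communication, at every learner of every network.

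**Corollary 1.** *Suppose that the network is fixed and the events are i.i.d., with binary labels and 0–1 loss. Suppose that the observations have finite alphabets, are conditionally independent across learners and slots, and have log-likelihood ratios of magnitude at most $N$. Consider any single-event scheme with unlimited packets in which each learner $i$ decides in slots $1,\dots,D$, with error probability $e_i$ and mean delay $t_i$.*

*If the learners know the network, the laws and that scheme, then WPD with suitable reference detectors gives, for all $i$ simultaneously,*

$$\frac1N\sum_n\Pr[\hat y_i^n\ne y^n]\le e_i+\frac{R+1}N,\qquad \frac1N\sum_n\mathbb E\,T_i^n\le100\,t_i+\frac{\overline T(R+1)}N.$$

*Proof:* See Appendix D. ∎

We next return to the distribution-free problem of learning both the cluster and the aggregation weights. Labels and local predictions are in $\{-1,+1\}$. For $\mathbf w\in\mathbb R^{K+1}$, define the hinge loss

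$$H^n_{i,d}(\mathbf w)\triangleq\max\Big\{0,\;1-y^n\Big(w_0+\sum_{j\in\mathcal K^n_{i,d}}w_js_j^n\Big)\Big\}.$$

**Corollary 2.** *Let each learner have its own trade-off parameter $\alpha_i\ge0$. The reference detectors can be trained within the packet sizes of Theorem 1 so that, for every adversary, learner $i$, level $1\le d\le D$ and fixed $\mathbf w$,*

$$\mathbb E\sum_n\Big(\mathbf 1[\hat y_i^n\ne y^n]+\frac{\alpha_i}{100}T_i^n\Big)\le\mathbb E\sum_n\big(H^n_{i,d}(\mathbf w)+\alpha_id\big)+\|\mathbf w\|_2\sqrt{\frac{(\Delta+1)N}{\rho}}+2(1+\alpha_i\overline T)R.$$

*Proof:* See Appendix E. ∎

*Remark 3.* Corollary 2 does not require realizability. The realizable-case bounds of [1] contain no norm term, but their proof uses the claim that every threshold function on $\{-1,+1\}^K$ has margin at least $K^{-1/2}$. That claim fails, since some threshold functions require exponentially large integer weights [20]. We do not use it.

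### D. A constant factor is necessary

**Theorem 2.** *For all $d,m\ge1$, there is a tree with $2+m(2d+1)$ learners and a law of i.i.d. events with the following property. Some $m$ learners have reference detectors that never err and stop in slot $d+2$. In any scheme with $B$-bit packets, if the error probability averaged over these learners and all events is $e$, then their average expected delay is at least*

$$3d\Big(1-2e-\sqrt{3dB/m}\Big).$$

*Proof:* See Appendix F. ∎

*Remark 4.* Take $m=d^2$, $D=d+2$, and $N$ a sufficiently large power of $d$. Letting $d\to\infty$ shows that no scheme with polylogarithmic packets satisfies (7) and (8) with a factor below 3 in place of 100.

## VI. Conclusions and Future Work

We have shown that networked learners with a common label can all retain the long-run accuracy of their own sum-based sequential detectors while using polylogarithmic packets. Each learner pays a constant factor in average delay, on every topology and without statistical assumptions.

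Three questions remain. First, we have only located the best factor between 3 and 100. Second, our model requires a known starting slot and reliable links. Unknown onsets and communication errors, both allowed in [1], need further ideas. Third, when the update phase is also bandwidth-limited, $R$ grows as $\sqrt\Delta$, and we have not shown this dependence to be necessary.

## Appendix A: Proof of Lemma 1

Let $\Lambda=\sum_i\lambda_i$. A token *carries* participant $i$ if it is the initial token of $i$ or has absorbed a token carrying $i$. Its weight is the sum of $\lambda_i$ over the participants it carries.

When the token of $j$ finishes, all these participants obtain $\tilde y_j$. They do so before slot $\overline T$, because all rounds end before slot $36LD$ and delivery takes at most $\sum_k4\cdot2^k<16D$ slots. No token is promoted beyond the last scale, whose radius is at least $D$.

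Order the rounds by scale, and within each scale by time. The holders and weights in a round are determined by the rounds that precede it in this order.

**Conservation of expected weight.** Let $M_j$ be the current weight of the token of $j$. Set it to zero when the token is absorbed, and freeze it when the token finishes or is dropped.

Grouping and acceptance do not depend on the draw of the leader. In an accepted group, $M_j$ changes from $\mu_j$ to $W$ with probability $\mu_j/W$, and to zero otherwise. Hence $M_j$ is a martingale, and after every round

$$\mathbb E\,M_j=\lambda_j. \tag{9}$$

Let $U_k$ be the total weight that enters scale $k$. The token of $j$ can enter that scale only if $\tau_j>2^{k-1}$; for $k=0$ this holds trivially. Applying (9) just before scale $k$ gives

$$\mathbb E\,U_k\le\sum_j\lambda_j\mathbf 1[\tau_j>2^{k-1}]. \tag{10}$$

**Most weight is accepted.** Condition on the state before a round, and let $Q$ be the total weight of its holders. The expected number of hubs of rank $h$ is at most $LQ/2^h$. Each has at most one group, which weighs less than $2^h/A$ if rejected. The expected rejected weight is therefore at most

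$$\sum_{h=0}^L\frac{LQ}{2^h}\cdot\frac{2^h}A=\frac Q{10}. \tag{11}$$

**Dropped weight.** A token promoted in round $a\le2L$ of scale $k-1$ joins round $\lceil a/2\rceil+1\le L+1$ of scale $k$. Thus no token arrives after round $L+1$. Applying (11) to rounds $L+1,\dots,2L$ bounds the expected weight dropped at one scale by $10^{-L}\Lambda$. There are at most $L$ scales, so the expected total dropped weight is at most

$$L\,10^{-L}\Lambda\le4^{-L}\Lambda. \tag{12}$$

**Accuracy.** By (9), the participants served by the token of $j$ have expected total weight at most $\lambda_j$. Each incurs the loss $\ell(\tilde y_j,y)\ge0$. Participants carried by dropped tokens incur a loss of at most 1. Summing over $j$ and using (12) proves (5).

**Delay.** Consider a participant that obtains a decision. At each scale of radius $r=2^k$ through which it is carried, it spends:

- at most $4.5r$ slots waiting for its first round;
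- $9r$ slots in each round;
- at most $4r$ slots in the eventual delivery.

Let $Q_{k,a}$ be the total weight present in round $a$ of scale $k$. Each participant is carried in at most one accepted group per scale, so the total accepted weight is at most $U_k$. By (11),

$$\frac9{10}\sum_a\mathbb E\,Q_{k,a}\le\mathbb E\,U_k.$$

Scale $k$ therefore contributes at most $(4.5+10+4)\,2^k\,\mathbb E\,U_k$ to the expected weighted delay. By (10), all scales together contribute at most

$$18.5\sum_j\lambda_j\sum_{k\ge0:\;2^{k-1}<\tau_j}2^k\le74\sum_j\lambda_j\tau_j.$$

Participants carried by dropped tokens contribute at most $\overline T4^{-L}\Lambda\le\Lambda\le\sum_j\lambda_j\tau_j$. This proves (6). ∎

## Appendix B: Proof of Lemma 2

Fix a round of radius $r$ and a learner $v$, and condition on the state before the round. A probe involves $v$ only if its leader belongs to $\mathcal K_{v,r}$. Let $m$ be the total weight of the holders in this cluster. We may assume $m\ge1$, and we put $h=\lfloor\log_2m\rfloor\le L$.

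The probability that none of these holders is a hub of rank $h$ is at most $\exp(-Lm/2^h)\le e^{-L}$. Condition on a choice of all the hubs in which one of them is such a hub.

Every holder in $\mathcal K_{v,r}$ is within distance $2r$ of this hub. It is therefore reached by the forest of rank $h$, and it enrolls at rank at least $h$. By (3), any accepted group containing such a holder has weight at least $2^h/A>m/(2A)$.

Consequently, holder $j\in\mathcal K_{v,r}$ starts a probe with probability at most $2A\mu_j/m$. Different groups draw their leaders independently. The number of probes involving $v$ is thus bounded by a sum of independent indicators, one per group, with mean at most $2A$. By the Chernoff bound, it exceeds $4A$ with probability at most $e^{-2A/3}\le e^{-L}$.

There are $K$ learners and at most $2L^2$ rounds. With probability at least $1-4KL^2e^{-L}$, no learner is involved in more than $4A=O(L^2)$ probes in any round.

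Each probe uses one word per link and slot. Steps 1–3 use $O(L)$ words per link and slot, since each learner belongs to at most one tree of each rank. At most $L$ rounds run concurrently, which gives $O(L^3)$ words. Finally, a link belongs to $O(L^3)$ group trees over the entire event, and each carries one decision. All packets therefore have $O(L^4)$ bits. ∎

## Appendix C: Proof of Theorem 1

The packet limits hold by construction. If $\sqrt{L/(\rho N)}>1/2$, then $R>2N$ and both inequalities are trivial. Assume therefore that $\eta=\sqrt{L/(\rho N)}\le1/2$. We first analyze WPD with no packets discarded.

**Weighted drifts.** Condition on the past, the current event and the detector coins. Summing (5) over the classes gives

$$\sum_ip_i\,\mathbb E\,u_i\le4^{-L}\sum_ip_i. \tag{13}$$

Within class $c$ we have $(4/3)^cp_i\le q_i<(4/3)^{c+1}p_i$. By (6), with sums over this class,

$$\sum_iq_i\,\mathbb E\,T_i\le75\,(4/3)^{c+1}\sum_ip_i\tau_i\le100\sum_iq_i\tau_i.$$

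Summing over the classes gives

$$\sum_iq_i\,\mathbb E\,v_i\le0. \tag{14}$$

**The weights rarely reach the cap.** Let $\Phi_n$ be the sum of all $2K$ weights after event $n$, before truncation at $P$, with $\Phi_0=2K$. The feedback coins are independent of the detection phase. Rounding adds at most 1 to each weight, and truncation can only decrease it. Hence (13) and (14) imply

$$\mathbb E\,\Phi_n\le(1+4^{-L})\,\mathbb E\,\Phi_{n-1}+2K.$$

It follows that $\mathbb E\,\Phi_n\le8KN$ for all $n\le N$. By Markov's inequality and a union bound, truncation ever occurs with probability at most $8KN^2/P\le N^{-2}$.

**Individual learners.** Fix $i$, and let $a_n$ indicate that $i$ audits event $n$. We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. The weight $p_i$ is at least 1 at the start of $I$ and at most $2^L$ at its end. If no truncation occurs, (4) therefore gives

$$L\ge\eta\sum_{n\in I}a_nu_i^n-\eta^2\sum_{n\in I}a_n.$$

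If truncation occurs, we use $\sum_{n\in I}a_nu_i^n\le N$ instead. Since $\mathbb E[a_nu_i^n]=\rho\,\mathbb E\,u_i^n$, we obtain

$$\mathbb E\sum_{n\in I}u_i^n\le\frac L{\eta\rho}+\eta N+\frac1{\rho N}\le2\sqrt{LN/\rho}+1. \tag{15}$$

The same argument, applied to $q_i$, gives (15) for $v_i^n$.

**Packet sizes.** Applying Lemma 2 to at most $6L$ classes gives packets of $O(L^5)$ bits in the detection phase.

In the update phase, the number of auditors within distance $D$ of a given learner is binomial with mean at most $\rho\Delta$. It exceeds $2\rho\Delta+3L$ with probability at most $e^{-L}$. Each audit uses one word per link and slot, which gives the second packet size.

Over all events, the probability that some packet is too long is at most

$$25NKL^3e^{-L}\le\frac1{2N}.$$

Outside this event, the executions with and without discarding coincide. The sums in (15) lie in $[-N,N]$, so discarding changes their expectations by at most 1. Since $2\sqrt{LN/\rho}+2\le R$, (7) and (8) follow. ∎

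## Appendix D: Proof of Corollary 1

We use a sufficiency argument in the manner of [21]. In the unlimited scheme, the state of learner $i$ at the end of slot $t$ depends only on the scheme's coins and on the observations $x_j(s)$ with $s+d_{ij}\le t$. Let $X_1$ collect those with $s+d_{ij}\le1$. For $t\ge2$, let $X_t$ collect those with $s+d_{ij}=t$. These blocks are independent given the label.

Put $\varepsilon=1/(NK(D+1))$, and round the log-likelihood ratio of each observation to the nearest multiple of $\varepsilon$. Let $z_{ij}(t)$ be the sum of the rounded ratios of $x_j(0),\dots,x_j(t-d_{ij})$, in units of $\varepsilon$. This is an integer of magnitude at most $2^L$. With $S_i(0)=0$, the increment $S_i(t)-S_i(t-1)$ is a function $g_t(X_t)$.

At step $t$, the reference detector samples a block from the law of $X_t$ under label $-1$, conditioned on the observed value of $g_t$. It feeds the sampled blocks to a private simulation of the unlimited scheme, and it stops and decides as learner $i$ does in that simulation.

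Under label $-1$, the sampled blocks have exactly the correct law. Under label $+1$, they are independent, and block $t$ takes value $x$ with probability

$$P_-(x)\,\mathbb E_-\!\left[\frac{P_+(X_t)}{P_-(X_t)}\,\middle|\,g_t(X_t)=g_t(x)\right].$$

If the block has $b_t$ observations, two values with the same $g_t$ have log-likelihood ratios within $b_t\varepsilon$ of each other. The displayed probability is therefore at least $e^{-b_t\varepsilon}P_+(x)$.

Since $\sum_tb_t\le K(D+1)$, the sampled and true sequences are within total variation distance $1/N$. The reference detector thus has error probability at most $e_i+1/N$ and mean stopping time at most $t_i+D/N$. Theorem 1 and $100D\le\overline T$ complete the proof. ∎

## Appendix E: Proof of Corollary 2

Learner $i$ uses one perceptron for each level $t=1,\dots,D$. Its input consists of a constant 1 and the local predictions in $\mathcal K_{i,t}$, with zeros in the other coordinates. Learner $j$ stores the coefficient $w_{ij,t}$, and $i$ stores the bias. The perceptron's score is then a sum $S_i(t)$ of the form (1).

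At the start of an event, $i$ draws a level $t$ by exponential weights. Its reference detector stops at $t$ with decision $\operatorname{sgn}S_i(t)$.

An audit reveals all $D$ sums in $3D$ slots. Using another $2D$ slots, $i$ sends down its probe tree the label and the $D$ indicators of $yS_i(t)\le0$. For each indicated level, the label times the input is added to the coefficients. The coefficients start at zero and remain integers of magnitude at most $N$. Learner $i$ also charges level $t$ the cost $\mathbf 1[yS_i(t)\le0]+\alpha_it$.

Let $J$ be the set of events audited by $i$, and let $M$ be the number of updates of its level-$d$ perceptron. Each update increases the squared norm of the coefficient vector by at most $\Delta+1$. It increases the inner product with $\mathbf w$ by at least $1-H^n_{i,d}(\mathbf w)$. By the Cauchy–Schwarz inequality and $M\le|J|$,

$$M\le\sum_{n\in J}H^n_{i,d}(\mathbf w)+\|\mathbf w\|_2\sqrt{(\Delta+1)|J|}.$$

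For $D$ experts and $|J|$ rounds with losses in $[0,1]$, exponential weights with rate $\beta$ has regret at most $(\ln D)/\beta+\beta|J|/8$ [19, Theorem 2.2]. Apply this to the costs divided by $1+\alpha_iD$, with $\beta=\sqrt{L/(\rho N)}$.

Each event is audited with probability $\rho$, independently of its costs. Taking expectations and dividing by $\rho$ therefore gives

$$\mathbb E\sum_n\big(\mathbf 1[\tilde y_i^n\ne y^n]+\alpha_i\tau_i^n\big)\le\mathbb E\sum_n\big(H^n_{i,d}(\mathbf w)+\alpha_id\big)+\|\mathbf w\|_2\sqrt{\frac{(\Delta+1)N}\rho}+(1+\alpha_iD)R.$$

Combining this with (7) and $\alpha_i/100$ times (8) proves the claim. ∎

## Appendix F: Proof of Theorem 2

Take adjacent learners $a$ and $b$. Attach $m$ leaves to $a$, and attach $m$ disjoint paths of length $2d$ to $b$. Let $i_k$ be the learner on path $k$ at distance $d$ from $b$.

The label $y$ and the bits $s_1,\dots,s_m$ are independent and uniform in $\{-1,+1\}$. At the start of the event, leaf $k$ observes $s_k$ and the endpoint of path $k$ observes $s_ky$. There are no other observations.

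Learner $i_k$ is at distances $d+2$ and $d$ from these two observations. Their sum is nonzero exactly when $y=+1$. This gives an error-free reference detector that stops in slot $d+2$.

Fix an event, and condition on the past and on all coins of the scheme. Let $Z$ consist of the packets sent from $a$ to $b$ in the first $2d-1$ slots. No endpoint can influence $b$ during these slots. Hence $Z$ is a function of $s_1,\dots,s_m$, and it determines all packets sent by $b$ up to slot $2d$. It follows that the state of $i_k$ before slot $3d$ is a function of $Z$ and $s_ky$.

The variable $s_ky$ is independent of $(s_1,\dots,s_m)$, so

$$\big|\mathbb E[y\mid Z,s_ky]\big|=\big|\mathbb E[s_k\mid Z]\big|.$$

Let $\beta_k$ be the expectation of this quantity. By Pinsker's inequality and the independence of the bits, with information measured in nats,

$$\sum_k\beta_k^2\le2\sum_kI(s_k;Z)\le2H(Z)\le4dB\ln2<3dB.$$

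The average of the $\beta_k$ is thus at most $\sqrt{3dB/m}$.

If $i_k$ decides before slot $3d$ with probability $\pi_k$, then its error probability is at least $(\pi_k-\beta_k)/2$, and its expected delay is at least $3d(1-\pi_k)$. Averaging over $k$, the conditioning and the events proves the theorem. ∎
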